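\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar x}
\newcommand{\bu}{\bar u}
\newcommand{\eps}{\varepsilon}
\newcommand{\LC}{[g,[f,g]]_{\mathrm{set}}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Sufficiency of the Legendre--Clebsch condition\\ for nonsmooth control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a control system $\dot x=f(x)+ug(x)$ with $C^{1,1}$ vector fields, the bracket $[g,[f,g]]$ of the Legendre--Clebsch condition has to be read as a set-valued map. Angrisani and Rampazzo have used this set to formulate a necessary condition for a minimum. We ask what the corresponding strict inequality is sufficient for. We prove that it yields a unique, Lipschitz continuous flow of singular extremals, although the singular control may be any bounded measurable function, and that short singular arcs are strong minimizers in minimum time and Mayer problems. Both facts fail in $C^{1,\alpha}$, $\alpha<1$. For sub-Riemannian length the answer is different: an abnormal arc minimizes locally if its control has a small $B^{1/2}_{2,\infty}$ seminorm and, in step $3$, only if this seminorm is finite. It follows that the Liu--Sussmann theorem on regular abnormal extremals holds for $C^{2,\alpha}$ frames if and only if $\alpha\ge1/2$, and that a $C^{1,1}$ Engel structure can have a length minimizer with a dense set of corners.
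\end{abstract}

\section{Introduction}

\subsection{The problem and the main results}
Consider, on $\R^n$, the single-input system
\begin{equation}\label{sys}
\dot x=f(x)+u\,g(x),
\end{equation}
together with the minimum time problem or with the Mayer problem
\[
(P)\qquad \min\big\{\Psi(x(T)):\ x\text{ solves \eqref{sys} on }[t_1,T],\ \ x(t_1)=\hat x,\ \ x(T)\in\mathfrak T\big\}.
\]
If an optimal control is interior to the control set, maximization of the Hamiltonian $p\cdot(f+ug)$ gives $p\cdot g=p\cdot[f,g]=0$, where $[X,Y]=DY\,X-DX\,Y$. For smooth data one also has the Legendre--Clebsch condition $p\cdot[g,[f,g]]\ge0$ \cite{Goh,Kr}. The \emph{strict} inequality has three classical consequences.
\begin{itemize}
\item[(A)] Singular extremals form a flow, generated by the feedback
\begin{equation}\label{feedback}
u=-\frac{p\cdot[f,[f,g]](x)}{p\cdot[g,[f,g]](x)}.
\end{equation}
\item[(B)] Short singular arcs are optimal. This is the starting point of the theory of sufficient conditions, developed for data of class $C^2$ at least; see \cite{Moy,BK,St,ABDL}.
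\item[(C)] If moreover $p\cdot f=0$, short singular arcs minimize the sub-Riemannian length for which $f,g$ are orthonormal. This is the theorem of Liu and Sussmann \cite{LS}, which followed Montgomery's example \cite{Mon}. See also \cite{AS} and, for recent work in the smooth setting, \cite{Bo,Iso}.
\end{itemize}

Suppose now that $f$ and $g$ are only of class $C^{1,1}_{\rm loc}$, so that $[f,g]$ is locally Lipschitz. Following Rampazzo and Sussmann \cite{RS} and Feleqi and Rampazzo \cite{FR}, one sets
\[
\LC(x):=\mathrm{co}\Big\{\lim_{k\to\infty}[g,[f,g]](x_k):\ x_k\to x,\ x_k\in\Diff([f,g])\Big\},
\]
where $\Diff$ denotes the set of differentiability points.\footnote{Since $Dg$ is continuous, the definition by two independent sequences used in \cite{AR} gives the same set.} Angrisani and Rampazzo \cite{AR} propose a necessary condition of Legendre--Clebsch type in terms of this set, and use it to discard a candidate minimizer. We go in the opposite direction and assume that\footnote{In \cite{AR} the Legendre--Clebsch inequality is printed with the opposite sign. Ours is the classical sign for a maximized Hamiltonian; compare Example~\ref{ex1} with $\gamma=0$. No result of \cite{AR} is used below.}
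\[
\text{(SLC)}\qquad \min\big\{p\cdot\LC(x)\big\}>0 .
\]

\emph{Which of {\rm(A)}, {\rm(B)} and {\rm(C)} follow from {\rm(SLC)}? When one of them does not, what is missing?}

The difficulty is that the feedback \eqref{feedback} is now merely measurable, and is defined only almost everywhere. Nevertheless (A) and (B) remain true, and $C^{1,1}$ cannot be lowered to $C^{1,\alpha}$. Where $g$ and $[f,g]$ are independent, (SLC) is in fact equivalent to a uniform version of (A) and (B).

Statement (C) is false, even for $C^2$ fields. What is missing is half a derivative of the singular control, in the sense of the estimate
\[
\int|\bu(t+\ell)-\bu(t)|^2\,dt\le\delta^2\ell\qquad\forall\,\ell>0 .
\]
A small $\delta$ is sufficient for local length minimality. In step $3$, a finite $\delta$ is necessary. We deduce that $C^{2,1/2}$ is the exact H\"older threshold for (C). We also obtain length minimizers with corners for $C^{1,1}$ frames. For smooth frames corners are excluded by Hakavuori and Le Donne \cite{HL}, although minimizers need not be smooth \cite{CJ,CLN}.

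Several ideas in the proofs are borrowed. We use the high-gain approximation of sliding modes \cite{Ut} and Goh's transformation \cite{Goh}, the latter also in its nonlinear form (see \cite{ASa}). The comparison between the backward motion of a competitor and its distance from the abnormal curve comes from \cite{LS}. Deriving integral H\"older bounds for an optimal control from the H\"older continuity of the distance is an idea of Lokutsievskiy and Zelikin \cite{LZ}; see also \cite{Bes}. The main new step is to calibrate the length by a mollified direction field, at a scale which is determined by the competitor.

\subsection{Organization of the paper}
Section~\ref{s2} contains the statements and two families of examples which show their sharpness. In Section~\ref{s3} we construct the singular flow. Section~\ref{s4} contains the proofs of the results on optimality. Section~\ref{s5} lists some questions that we leave open.

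\section{The main results}\label{s2}
Unless otherwise stated, $f,g\in C^{1,1}_{\rm loc}(\R^n,\R^n)$. A \emph{trajectory} is a solution of \eqref{sys} with $u\in L^1$. No bound is imposed on competing controls, so the results apply to every control set that contains the values of the reference control. We set
\[
\Sigma:=\big\{(x,p):\ g(x)\ne0,\ \ p\cdot g(x)=p\cdot[f,g](x)=0,\ \ \text{(SLC) holds}\big\}.
\]

\begin{definition}
A \emph{singular extremal} is a triple $(\bu,\bx,p)$, defined on an open interval, such that $\bu\in L^1_{\rm loc}$, $p\neq0$,
\begin{equation}\label{ham}
\dot{\bx}=f(\bx)+\bu g(\bx),\qquad \dot p=-p\,\big(Df(\bx)+\bu Dg(\bx)\big),
\end{equation}
and $p\cdot g(\bx)\equiv0$. It is \emph{regular} if $(\bx(t),p(t))\in\Sigma$ for every $t$.
\end{definition}

Along any solution of \eqref{ham} one has
\begin{equation}\label{der}
\frac{d}{dt}(p\cdot g)=p\cdot[f,g],\qquad \frac{d}{dt}(p\cdot f)=-\bu\,p\cdot[f,g].
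\end{equation}
Hence on a singular extremal $p\cdot[f,g]$ vanishes and $\bar H:=p\cdot f(\bx)$ is constant.

\begin{theorem}[The singular flow]\label{flow}
Every point of $\Sigma$ has a neighbourhood $\mathcal V$, with constants $t_*,C>0$, for which the following facts hold.
\begin{itemize}
\item[\bf i)] {\sc(Existence and uniqueness)} Each point of $\Sigma\cap\mathcal V$ is the value at $t=0$ of exactly one singular extremal on $(-t_*,t_*)$. This extremal is regular, and $|\bu|\le C$.
\item[\bf ii)] {\sc(Lipschitz dependence)} Two such extremals $\lambda_i=(x_i,p_i)$, with controls $u_i$, satisfy
\[
|\lambda_1(t)-\lambda_2(t)|+\Big|\int_0^t(u_1-u_2)\Big|\le C\,|\lambda_1(0)-\lambda_2(0)|,\qquad |t|<t_* .
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Optimality of short singular arcs]\label{opt}
Let $(\bu,\bx,p)$ be a regular singular extremal defined near $t_0$. There exist $\eps,c,C>0$ for which the following facts hold.
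\begin{itemize}
\item[\bf i)] {\sc(Quadratic growth)} Let $x$ be a trajectory on $[t_1,t_2]\subset[t_0-\eps,t_0+\eps]$ with $x(t_1)=\bx(t_1)$ and $\|x-\bx\|_{C^0}\le\eps$. Then
\begin{equation}\label{Q}
p(t_2)\cdot\big(x(t_2)-\bx(t_2)\big)+c\int_{t_1}^{t_2}|x-\bx|^2\,dt\le C\,|x(t_2)-\bx(t_2)|^2 .
\end{equation}
\item[\bf ii)] {\sc(Minimum time)} Let $\bar H>0$. If $x$ is as in {\bf i)} and $x(t_2)=\bx(t_3)$ for some $t_3\in[t_2,t_0+\eps]$, then $t_3=t_2$ and $x=\bx$.
\item[\bf iii)] {\sc(Mayer problem)} Let $T=t_0$ and $\bar z:=\bx(T)\in\mathfrak T$. Assume that there are $\nu,K_1\ge0$ such that, for $z\in\mathfrak T$ near $\bar z$,
\[
\nu\big(\Psi(z)-\Psi(\bar z)\big)+p(T)\cdot(z-\bar z)\ge-K_1|z-\bar z|^2,\qquad
|z-\bar z|\le K_1\dist\big(z-\bar z,\R g(\bar z)\big).
\]
If $t_1$ is close enough to $T$ and $\hat x=\bx(t_1)$, then every feasible trajectory of $(P)$ that is close enough to $\bx$ in $C^0$ satisfies
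\[
\nu\big(\Psi(x(T))-\Psi(\bar z)\big)\ge c\int_{t_1}^T|x-\bx|^2\,dt .
\]
\end{itemize}
\end{theorem}

The first assumption in {\bf iii)} is the transversality condition in proximal form. The second says that $g$ is not tangent to the target. The next statement shows that (SLC) is the right hypothesis for \eqref{Q}.

\begin{prop}\label{conv}
Let $g(x_0)$ and $[f,g](x_0)$ be linearly independent and annihilated by $p_0\ne0$. Assume that every $(x,p)$ near $(x_0,p_0)$ with $p\cdot g(x)=p\cdot[f,g](x)=0$ is the value at $t_0=0$ of a singular extremal with bounded control which satisfies Theorem~\ref{opt}\,{\bf i)}, with $c$ independent of $(x,p)$. Then $(x_0,p_0)\in\Sigma$.
\end{prop}

Let us turn to length, assuming that $f$ and $g$ are pointwise independent. A curve is \emph{horizontal} if $\dot x=af(x)+bg(x)$ with $a,b\in L^1$. Its length is $\int\sqrt{a^2+b^2}$, and $d$ denotes the associated distance. We say that $\bx$ is \emph{minimizing at $t_0$} if its restriction to some interval $[t_0-\eps,t_0+\eps]$ is a shortest horizontal curve between its endpoints. It is \emph{uniquely minimizing at $t_0$} if, up to parametrization, there is no other.

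\begin{definition}
For a bounded measurable function $v$ and an open interval $I$, set
\[
[v]_I:=\sup_{\ell>0}\Big(\frac1\ell\int_{I\cap(I-\ell)}|v(t+\ell)-v(t)|^2\,dt\Big)^{1/2},\qquad [v]_{t_0}:=\inf_{I\ni t_0}\,[v]_I .
\]
\end{definition}

This is the seminorm of the Besov space $B^{1/2}_{2,\infty}(I)$. It does not exceed the total variation of $v$. If $v\in C^{0,1/2}$, then $[v]_I=O(|I|^{1/2})$, so that $[v]_{t_0}=0$.

To keep track of constants we normalize $|p(t_0)|=1$. We fix $K\ge1$ which bounds the $C^{1,1}$ norms of $f$ and $g$ on some neighbourhood of $\bx(t_0)$, and such that the minimum in (SLC) and $|g|$ exceed $1/K$ at $t_0$. When dealing with length we require the same of $|f\wedge g|$.

\begin{theorem}[Length minimality and half a derivative of the control]\label{len}
There exist $0<\delta_*\le\delta^*<\infty$, depending only on $n$ and $K$, such that the following facts hold for every regular singular extremal with $\bar H=0$.
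\begin{itemize}
\item[\bf i)] {\sc(Sufficiency)} If $[\bu]_{t_0}<\delta_*$, then $\bx$ is uniquely minimizing at $t_0$.
\item[\bf ii)] {\sc(Necessity)} Assume that
\begin{equation}\label{hol}
d(y,z)\le K|y-z|^{1/3}\qquad\text{for $y,z$ near }\bx(t_0).
\end{equation}
If $\bx$ is minimizing at $t_0$, then $[\bu]_{t_0}\le\delta^*$.
\end{itemize}
\end{theorem}

Estimate \eqref{hol} is what we mean by step $3$; see \cite{FR} for its relation with set-valued rank conditions. For $C^2$ frames, any covector that annihilates $f,g,[f,g]$, but not all brackets of step $3$, is brought into $\Sigma$ by a constant rotation of the frame. So the extremals in Theorem~\ref{len} are the regular abnormal extremals of \cite{LS}.

\begin{cor}\label{thr}
\leavevmode
\begin{itemize}
\item[\bf i)] If $f,g\in C^{2,1/2}_{\rm loc}$, every regular singular extremal with $\bar H=0$ is uniquely minimizing at every time.
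\item[\bf ii)] There is an Engel frame on $\R^4$, of class $C^{2,\alpha}_{\rm loc}$ for all $\alpha<1/2$, such that a regular singular extremal with $\bar H=0$ passes through every point, but no nonconstant abnormal curve minimizes length.
\item[\bf iii)] There is an Engel frame on $\R^4$, of class $C^{1,1}_{\rm loc}$, which has a length minimizer with a dense set of corners.
\end{itemize}
\end{cor}

Part {\bf i)} follows at once from Theorem~\ref{len}. Indeed, differentiating $p\cdot[f,g]=0$ gives \eqref{feedback}, so $\bu\in C^{0,1/2}$ and $[\bu]_{t_0}=0$. The other two parts are proved in Example~\ref{ex2}.

\subsection{Two examples}

\begin{example}[Below $C^{1,1}$]\label{ex1}
On $\R^3$, for $0<\alpha<1$ and $\gamma\in\{-1,0,1\}$, let
\[
f=x_1\partial_2+\big(1-\tfrac12x_1^2+\gamma|x_2|^{1+\alpha}\big)\partial_3,\qquad g=\partial_1 .
\]
The brackets $[f,g]=-\partial_2+x_1\partial_3$ and $[g,[f,g]]=\partial_3$ are smooth. The singular extremal $\bu=0$, $\bx=(0,0,t)$, $p=(0,0,1)$ satisfies (SLC), with $\bar H=1$. For $\gamma=0$ it is clearly time optimal.

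Let $\gamma=-1$. The singular extremals with $p_3=1$ are given by $p_1=0$, $p_2=x_1=\dot x_2$ and $\ddot x_2=(1+\alpha)|x_2|^\alpha\sgn x_2$. With zero initial data this equation has the solutions $0$ and $c\,t_+^{2/(1-\alpha)}$, for a suitable $c>0$. So Theorem~\ref{flow} fails.

Let $\gamma=1$, and let $\beta\ne0$ be smooth, with arbitrarily short support. The control $r\ddot\beta$ gives $x_2=r\beta$. It returns to the $x_3$-axis ahead of $\bx$ by
\[
r^{1+\alpha}\int|\beta|^{1+\alpha}-\frac{r^2}2\int\dot\beta^2,
\]
which is positive for small $r>0$. No arc of $\bx$ is time optimal, so Theorem~\ref{opt} fails.
\end{example}

\begin{example}[Engel frames with a prescribed singular control]\label{ex2}
Given $v\in L^\infty(\R)$, let $V''=v$ and $V(0)=V'(0)=0$. On $\R^4$ set
\[
f=\partial_1+x_2\partial_3+\tfrac12x_2^2\partial_4,\qquad g=\partial_2+V(x_1)\partial_4 .
\]
Then
\[
[f,g]=-\partial_3+(V'(x_1)-x_2)\partial_4,\qquad \LC=\{-\partial_4\}.
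\]
Thus $f,g,[f,g],[g,[f,g]]$ are everywhere independent, which is what we mean by an Engel frame. Over each point there is one covector with $p_4=-1$ that annihilates $f,g,[f,g]$, and it lies in $\Sigma$. Since $p_3$ and $p_4$ are constant, $x_2-V'(x_1)$ is constant on the corresponding singular extremal. Taking $x_1$ as time, we find $\bu=v$. In particular, \emph{every bounded measurable function is a regular singular control}.

There are no other abnormal minimizers. Indeed, let an adjoint path $p\neq0$ annihilate $f$ and $g$ along a unit speed horizontal curve. Differentiation gives $a\,p\cdot[f,g]=b\,p\cdot[f,g]=0$. Hence $p\cdot[f,g]=0$, $p_4\ne0$, and $x_2-V'(x_1)$ is constant. So the curve runs along one of the trajectories just found. If it minimizes length, it is injective, and hence an arc of that trajectory.

Let us check \eqref{hol}. Lifting the boundary of a square $S$ in the $(x_1,x_2)$-plane changes $x_3$ by $-|S|$ and $x_4$ by $\int_S(V'(x_1)-x_2)$. Go around a square of side $r$, move by $\pm r$ in the direction $x_2$, go around the translated square in the opposite sense, and move back. This path has length $10r$ and produces the displacement $(0,0,0,\pm r^3)$. Two nearby points at Euclidean distance $s$ are therefore joined by a segment of length $O(s)$ which adjusts $x_1,x_2$, a square of side $O(s^{1/2})$ which adjusts $x_3$, and a path of length $O(s^{1/3})$ which adjusts $x_4$.

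\smallskip
\emph{No abnormal minimizers.} Take $v(t)=\sum_{k\ge1}k\,2^{-k/2}\cos(2^kt)$. This function is $\alpha$-H\"older for every $\alpha<1/2$. Suppose that $[v]_I<\infty$ for some $I$, and choose $\chi\in C_c^\infty(I)$ with $\int\chi=1$. Translation by $\pi2^{-k}$ changes the sign of $\int\chi v\,e^{-i2^kt}dt$, so this integral is $O(2^{-k/2})$. On the other hand, termwise integration shows that it equals $\frac12k2^{-k/2}+O(2^{-k})$. Hence $[v]_{t_0}=\infty$ for every $t_0$, and Theorem~\ref{len}\,{\bf ii)} gives Corollary~\ref{thr}\,{\bf ii)}.

\smallskip
\emph{Corners.} For the extremal through the origin, one value of $K$ serves for all $v$ with $|v|\le1$. Choose such a $v$ increasing, with a jump at every rational number and total variation less than $\delta_*$. Theorem~\ref{len}\,{\bf i)} gives Corollary~\ref{thr}\,{\bf iii)}.

\smallskip
\emph{The size of $[\bu]_{t_0}$ matters.} Let $v=M\sgn t$, so that $[v]_0=2M$. For small $M>0$ the extremal over $x_2=M|x_1|$ is minimizing at $0$. For large $M$ it is not. To see this, fix a $1$-Lipschitz function $\beta$, supported in some $[-R,R]$, with $\beta(0)=1$ and $\int\beta=0$. Add $\xi(x_1)=Mr\beta(x_1/r)$ to $x_2$. The variation of $x_2$ drops by $2Mr$, so the length drops by at least $2(M-R)r$. The endpoint moves by $(0,0,0,\frac12\int\xi^2)$, and this is repaired at a cost $O(M^{2/3}r)$, with a constant depending only on $\beta$. For large $M$ we obtain a shorter curve for every $r>0$.
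\end{example}

\section{The singular flow}\label{s3}
Write $\lambda=(x,p)$ and
\[
F(\lambda)=(f(x),-pDf(x)),\qquad G(\lambda)=(g(x),-pDg(x)),\qquad h(\lambda)=p\cdot[f,g](x).
\]
These maps are locally Lipschitz, and \eqref{ham} reads $\dot\lambda=F(\lambda)+\bu G(\lambda)$. Fix $\lambda_0\in\Sigma$ and a number $\kappa>0$ smaller than the minimum in (SLC) at $\lambda_0$. The set-valued bracket enters the sufficiency proofs through the following monotonicity property.

\begin{lem}\label{mono}
There is an open ball $\mathcal U$ centred at $\lambda_0$ such that
\begin{equation}\label{cone}
h\big(\lambda+sG(\lambda')\big)-h(\lambda)\ge\kappa s\qquad\text{if } s\ge0\ \text{ and }\ \lambda,\ \lambda',\ \lambda+sG(\lambda')\in\mathcal U .
\end{equation}
Moreover, every solution of $\dot\lambda=aF(\lambda)+uG(\lambda)$ in $\mathcal U$, with $a,u\in L^1$, satisfies
\begin{equation}\label{slope}
(\sgn u)\,\frac d{dt}h(\lambda)\ge\kappa|u|-C_0|a|\quad\text{a.e.},\qquad C_0:=\mathrm{Lip}_{\mathcal U}(h)\sup_{\mathcal U}|F| .
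\end{equation}
\end{lem}

\begin{proof}
If $x\in\Diff([f,g])$, then $h$ is differentiable at $\lambda=(x,p)$ and
\begin{equation}\label{DhG}
Dh(\lambda)G(\lambda)=p\cdot\big(D[f,g]\,g-Dg\,[f,g]\big)(x)=p\cdot[g,[f,g]](x).
\end{equation}
By the definition of $\LC$, the lower limit of this quantity as $\lambda\to\lambda_0$ exceeds $\kappa$. Since $Dh$ is bounded and $G$ is continuous, on a small ball $\mathcal U$ we have $Dh(\lambda)G(\lambda')\ge\kappa$ for almost every $\lambda$ and every $\lambda'$. Fubini's theorem gives \eqref{cone} on almost every line parallel to $G(\lambda')$, and continuity gives it on all of them.

At almost every $t$, as $s\downarrow0$, the values $h(\lambda(t+s))$ and $h\big(\lambda(t)+su(t)G(\lambda(t))\big)$ differ by at most $C_0|a(t)|s+o(s)$. Thus \eqref{slope} follows from \eqref{cone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flow}]
The map $\LC$ is upper semicontinuous, so we may assume that (SLC) holds and $g\neq0$ throughout $\mathcal U$. On a singular extremal $h\equiv0$. Hence \eqref{slope} gives
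\begin{equation}\label{bound}
|\bu|\le C_0/\kappa
\end{equation}
as long as the extremal is in $\mathcal U$. Choose $\mathcal V$ and $t_*$ so small that solutions which start in $\mathcal V$ and obey \eqref{bound} stay, for $|t|<t_*$, in the concentric ball of half the radius.

\emph{Existence.} Given an initial point in $\Sigma\cap\mathcal V$, solve the Lipschitz equation
\[
\dot\lambda_k=F(\lambda_k)+u_kG(\lambda_k),\qquad u_k=-k\,h(\lambda_k),\qquad t\ge0 .
\]
By \eqref{slope}, $\frac d{dt}|h(\lambda_k)|\le C_0-\kappa k|h(\lambda_k)|$ almost everywhere. Since $h$ vanishes initially, $|u_k|\le C_0/\kappa$. Along a subsequence, $u_k$ converges weakly$^*$ in $L^\infty$ and $\lambda_k$ converges uniformly on $[0,t_*)$. The limit solves \eqref{ham}, with $h\equiv0$. By \eqref{der}, $p\cdot g\equiv0$ as well. For $t\le0$ one uses $u_k=k\,h(\lambda_k)$.

\emph{Uniqueness and Lipschitz dependence.} Given two singular extremals starting in $\mathcal V$, set
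\[
w(t)=\int_0^t(u_1-u_2),\qquad \zeta=\lambda_1-\lambda_2-wG(\lambda_2).
\]
The path $G(\lambda_2(\cdot))$ is Lipschitz, and the difference of the controls cancels in
\[
\dot\zeta=F(\lambda_1)-F(\lambda_2)+u_1\big(G(\lambda_1)-G(\lambda_2)\big)-w\,\frac d{dt}G(\lambda_2).
\]
Hence $|\dot\zeta|\le C(|\zeta|+|w|)$. If $t_*$ is small, \eqref{bound} ensures that $\lambda_2+wG(\lambda_2)\in\mathcal U$. Since $h(\lambda_1)=h(\lambda_2)=0$, inequality \eqref{cone} yields
\[
\kappa|w|\le\big|h(\lambda_2+wG(\lambda_2))\big|=|h(\lambda_1-\zeta)-h(\lambda_1)|\le C|\zeta| .
\]
Therefore $|\dot\zeta|\le C|\zeta|$. Gronwall's lemma gives {\bf ii)}, and with it uniqueness.
\end{proof}

\section{Proof of Theorems \ref{opt} and \ref{len}}\label{s4}
The plan is the following.
\begin{enumerate}
\item We split the displacement of a competitor into a motion $w$ along the flow of $g$ and a remainder $\eta$, which is bounded by the integral of $|w|$.
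\item By (SLC), the quantity $p\cdot\eta$ decreases at a rate comparable to $w^2$ while the competitor moves forward. This proves Theorem~\ref{opt}.
\item A horizontal curve with the right endpoints must therefore move backward. This costs a length of order $\ell=(\int w^2)^{1/3}$. Mollifying the direction of $\bx$ at the scale $\ell$, we show that the possible saving is a fraction $O([\bu]_I)$ of the cost.
\item Conversely, \eqref{hol} allows us to repair the endpoint at a cost of order $\ell$. So no larger saving can be available on a minimizer.
\end{enumerate}
We apply Section~\ref{s3} with $\lambda_0=(\bx(t_0),p(t_0))$ and $\kappa=1/K$, and fix a Borel representative of $\bu$ which satisfies \eqref{bound} everywhere near $t_0$. Unless otherwise stated, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $K$. The radii $\rho$ and $\eps$ may depend on all the data.

\subsection{Removing the motion along $g$}
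Let $e^{wg}$ be the flow of $g$, and set
\[
f_w(y)=\big(De^{wg}(y)\big)^{-1}f(e^{wg}y),\qquad B(w,y)=\big(De^{wg}(y)\big)^{-1}[f,g](e^{wg}y).
\]
Since $f,g\in C^{1,1}$, the map $B$ is Lipschitz in $(w,y)$. The variational equation gives
\begin{equation}\label{fw}
f_w(y)=f(y)-\int_0^wB(s,y)\,ds,\qquad p\cdot B(s,x)=h\big(e^{sG}(x,p)\big).
\end{equation}
Put $A(t)=Df(\bx)+\bu Dg(\bx)$, and define $R=R(t,w,\eta)$ by
\[
f_w(\bx+\eta)+\bu g(\bx+\eta)-f(\bx)-\bu g(\bx)=A\eta-w[f,g](\bx)+R .
\]
By \eqref{fw} and Taylor's formula,
\begin{equation}\label{R}
R=-\int_0^w\big(B(s,\bx+\eta)-B(0,\bx)\big)\,ds+O(|\eta|^2).
\end{equation}
Fix a small $\rho>0$ and let $|t-t_0|,|w|,|\eta|\le\rho$. The function $s\mapsto p\cdot B(s,\bx)$ vanishes at $0$. By \eqref{fw} and \eqref{slope}, with $a=0$ and $u=1$, its derivative is at least $\kappa$. So its integral from $0$ to $w$ is at least $\kappa w^2/2$. Replacing $\bx$ by $\bx+\eta$ changes that integral by $O(|w||\eta|)$. Consequently
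\begin{equation}\label{Rest}
|R|\le C(w^2+|\eta|^2),\qquad p\cdot R\le-\frac\kappa4w^2+C|\eta|^2 .
\end{equation}

Now let $x:[0,L]\to\R^n$, with $L\le1$, solve
\[
\dot x=af(x)+bg(x),\qquad x(0)=\bx(t_1),\qquad |a|\le1,\quad b\in L^1 .
\]
We define
\[
\theta(\tau)=t_1+\int_0^\tau a,\qquad w(\tau)=\int_0^\tau b-\int_{t_1}^{\theta(\tau)}\bu,\qquad \eta=e^{-wg}(x)-\bx(\theta),\qquad m=\int_0^L|a||w|\,d\tau ,
\]
and denote by $a_\pm$ the positive and negative parts of $a$. The function $\theta$ need not be monotone. Still, if $Z$ is a Lipschitz function of one variable, then $(Z\circ\theta)'=a\,Z'(\theta)$ almost everywhere, the product being read as $0$ where $a=0$ \cite{SV}. In particular $\dot w=b-a\bu(\theta)$.

\begin{lem}\label{goh}
Assume that $|\theta-t_0|,|w|,|\eta|\le\rho$ on $[0,L]$. With $A,\bx,p$ and the time argument of $R$ evaluated at $\theta$, one has
\begin{equation}\label{eta}
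\dot\eta=a\big(A\eta-w[f,g](\bx)+R\big),\qquad \frac d{d\tau}(p\cdot\eta)=a\,p\cdot R .
\end{equation}
Moreover $|\eta(\tau)|\le C\int_0^\tau|a||w|\le Cm$, and
\begin{equation}\label{key}
p(\theta(L))\cdot\eta(L)+\frac\kappa4\int_0^La_+w^2\le C\int_0^La_-w^2+Cm^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $y=e^{-wg}(x)$. Since the flow of $g$ preserves $g$,
\[
\dot y=-\dot w\,g(y)+af_w(y)+bg(y)=a\big(f_w(y)+\bu(\theta)g(y)\big).
\]
This gives the first equation in \eqref{eta}. The second follows from $\dot p=-pA$ and $p\cdot[f,g](\bx)=0$. Since $\eta(0)=0$, Gronwall's lemma gives the bound on $\eta$. Integrating the second equation and using \eqref{Rest} we get \eqref{key}.
\end{proof}

We shall also use the elementary expansions
\begin{align}
x-\bx(\theta)&=w\,g(\bx(\theta))+\eta+O(w^2+|\eta|^2),\label{e1}\\
\bx(t+s)-\bx(t)&=s\,f(\bx(t))+\Big(\int_t^{t+s}\bu\Big)g(\bx(t))+O(s^2).\label{e2}
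\end{align}

\subsection{Trajectories of the system with drift}
Here $a\equiv1$, and we use $t=\theta$ as the parameter.

\begin{proof}[Proof of Theorem~\ref{opt}]
As long as $|w|,|\eta|\le\rho$, expansion \eqref{e1} gives
\begin{equation}\label{wsmall}
|w|\le C(|x-\bx|+|\eta|).
\end{equation}
Together with $|\eta|\le C\int|w|$ and Gronwall's lemma, this yields $|w|+|\eta|\le C\eps$. So for small $\eps$ Lemma~\ref{goh} applies on the whole of $[t_1,t_2]$.

Let $\Delta=x(t_2)-\bx(t_2)$. By \eqref{e1} and \eqref{wsmall},
\[
\Delta=w(t_2)g(\bx(t_2))+\eta(t_2)+O(|\Delta|^2+m^2).
\]
We combine this with \eqref{key}, with $p\cdot g=0$, and with $m^2\le(t_2-t_1)\int w^2$. For small $\eps$ we obtain
\begin{equation}\label{Q2}
p(t_2)\cdot\Delta+\frac\kappa8\int_{t_1}^{t_2}w^2\le C|\Delta|^2,\qquad \dist\big(\Delta,\R g(\bx(t_2))\big)\le C(m+|\Delta|^2).
\end{equation}
Since $\int|x-\bx|^2\le C\int w^2$, this proves {\bf i)}.

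In {\bf ii)}, let $s=t_3-t_2\in[0,2\eps]$. By \eqref{e2}, inequality \eqref{Q} becomes $\bar Hs+c\int|x-\bx|^2\le Cs^2$. If $2C\eps<\bar H$, this forces $s=0$ and $x=\bx$.

In {\bf iii)}, we denote by $C_1$ constants that also depend on $K_1$. For small $\Delta$, the assumption on the target and the second inequality in \eqref{Q2} give $|\Delta|\le C_1m$. Hence
\[
\nu\big(\Psi(x(T))-\Psi(\bar z)\big)\ge-p(T)\cdot\Delta-K_1|\Delta|^2\ge\Big(\frac\kappa8-C_1(T-t_1)\Big)\int_{t_1}^Tw^2 .
\]
This proves {\bf iii)} when $T-t_1$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{conv}]
Let $y\in\Diff([f,g])$ be close to $x_0$, and let $p_y$ be the orthogonal projection of $p_0$ on the annihilator of $g(y)$ and $[f,g](y)$. By independence, $p_y\to p_0$ as $y\to x_0$. Consider the given extremal through $(y,p_y)$. Formulas \eqref{R} and \eqref{eta}, and the bound on $\eta$, do not use (SLC); their constants now depend on $\|\bu\|_\infty$.

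Fix a nonzero $\beta\in C_c^\infty(0,1)$. For small $r$ and $t_2$, apply \eqref{Q} on $[0,t_2]$ to the control $\bu+\dot w$, where $w(t)=r\beta(t/t_2)$. Here $\eta=O(t_2)$ and $x(t_2)-\bx(t_2)=\eta(t_2)$. We divide by $t_2$ and let $t_2\to0$. By \eqref{R} and \eqref{eta},
\[
c\int_0^1\big|e^{r\beta(t)g}(y)-y\big|^2\,dt\le\int_0^1\!\!\int_0^{r\beta(t)}p_y\cdot B(s,y)\,ds\,dt .
\]
By \eqref{DhG} and \eqref{fw}, $p_y\cdot B(s,y)=s\,p_y\cdot[g,[f,g]](y)+o(s)$. Dividing by $r^2$ and letting $r\to0$ we get $p_y\cdot[g,[f,g]](y)\ge2c|g(y)|^2$. Finally, let $y\to x_0$ and take the convex hull. The minimum in (SLC) is at least $2c|g(x_0)|^2>0$.
\end{proof}

\subsection{Horizontal curves: sufficiency}
In the rest of this section
\[
\sigma=\frac{\bu}{\sqrt{1+\bu^2}},\qquad e=\frac{(1,\bu)}{\sqrt{1+\bu^2}}=\big(\sqrt{1-\sigma^2},\,\sigma\big).
\]
By \eqref{bound}, $|\sigma|\le\sigma_0$ for a constant $\sigma_0<1$. In particular $[\sigma]_I\le[\bu]_I\le C[\sigma]_I$.

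\begin{proof}[Proof of Theorem~\ref{len}\,{\bf i)}]
Choose a short open interval $I\ni t_0$ with $\delta:=[\bu]_I<\delta_*$, where $\delta_*\le1$ will be fixed below. Let $t_1=t_0-\eps$, $t_2=t_0+\eps$, and $\bar L=\int_{t_1}^{t_2}\sqrt{1+\bu^2}\le C\eps$. Let $x$ be a horizontal curve from $\bx(t_1)$ to $\bx(t_2)$, of length $L\le\bar L$. We parametrize it by arclength, so that $\omega:=(a,b)$ is a unit vector. Then $\theta-t_0$, $w$ and $\eta$ are $O(\eps)$, and Lemma~\ref{goh} applies. Set
\[
\ell:=\Big(\int_0^Lw^2\,d\tau\Big)^{1/3}.
\]
We have $\ell\le C\eps$ and
\begin{equation}\label{m}
m\le L^{1/2}\ell^{3/2}\le C\eps\ell .
\end{equation}

\emph{Step 1: the endpoint constraint.} Let $s=t_2-\theta(L)$. Since $x(L)=\bx(t_2)$, expansions \eqref{e1} and \eqref{e2} give
\[
sf+\Big(\int_{\theta(L)}^{t_2}\bu-w(L)\Big)g=\eta(L)+O\big(s^2+w(L)^2+|\eta(L)|^2\big),
\]
with $f,g$ evaluated at $\bx(\theta(L))$. These two vectors are uniformly independent. So, for small $\eps$,
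\begin{equation}\label{end}
|s|+|w(L)|\le C|\eta(L)|\le Cm .
\end{equation}
Both vectors are annihilated by $p(\theta(L))$, so $|p(\theta(L))\cdot\eta(L)|\le Cm^2$. We insert this in \eqref{key} and absorb the term $m^2\le L\int|a|w^2$. The result is
\begin{equation}\label{back}
\int_0^L|a|w^2\le C\int_0^La_-w^2 .
\end{equation}

If $\ell=0$, then $w$ and $\eta$ vanish, $x=\bx\circ\theta$ and $\theta(L)=t_2$. The inequality $L\le\bar L$ forces $a\ge0$, so $x$ is the reference arc. We assume $\ell>0$ and derive a contradiction.

\emph{Step 2: mollification at the scale $\ell$.} Let $I'$ be the smallest interval containing $[t_1,t_2]$ and the range of $\theta$. For small $\eps$ its $\ell$-neighbourhood lies in $I$. On $I'$ define
\[
\sigma_\ell=\sigma*\varphi_\ell,\qquad e_\ell=\Big(\sqrt{1-\sigma_\ell^2},\,\sigma_\ell\Big),
\]
where $\varphi_\ell\ge0$ is a standard mollifier supported in $[-\ell,\ell]$. Then $|\sigma_\ell|\le\sigma_0$, $|e-e_\ell|\le C|\sigma-\sigma_\ell|$, and
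\begin{equation}\label{moll}
\int_{I'}|e-e_\ell|^2\le C\delta^2\ell,\qquad \int_{I'}|\sigma_\ell'|^2\le\frac{C\delta^2}{\ell},\qquad \sup_{I'}|\sigma_\ell'|\le\frac{C\delta}\ell .
\end{equation}
The first two bounds follow from Minkowski's inequality, on integrating $\sigma(\cdot-r)-\sigma$ against $\varphi_\ell(r)$ and $\varphi_\ell'(r)$. For the third, write
\[
\sigma_\ell'(t)=\iint\varphi_\ell'(t-r)\varphi_\ell(t-r')\big(\sigma(r)-\sigma(r')\big)\,dr\,dr' .
\]
The integral of $|\sigma(r)-\sigma(r')|^2$ over $[t-\ell,t+\ell]^2$ is at most $4\delta^2\ell^2$, and the Cauchy--Schwarz inequality gives the bound.

We measure the cost of the competitor by the excess
\[
E:=\int_0^L\big(1-e_\ell(\theta)\cdot\omega\big)\,d\tau=\frac12\int_0^L|\omega-e_\ell(\theta)|^2\,d\tau .
\]
The first component of $e_\ell$ is at least $c_0:=\sqrt{1-\sigma_0^2}$. Hence the set $N=\{\tau:a(\tau)\le c_0/2\}$ has measure $|N|\le CE$. In particular $\int a_-\le CE$. Since $|a|=a+2a_-$, every bounded Borel function $\Theta\ge0$ on $I'$ satisfies
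\begin{equation}\label{cv}
\int_0^L|a|\,\Theta(\theta)\,d\tau\le\int_{I'}\Theta\,dt+CE\sup_{I'}\Theta .
\end{equation}

\emph{Step 3: the excess controls $\ell$.} Up to a bounded factor, $\dot w=b-a\bu(\theta)$ is the determinant of $e(\theta)$ and $\omega$. Thus $\dot w^2\le C|\omega-e(\theta)|^2$. On $N$ this is bounded, and outside $N$ we have $1\le C|a|$. By \eqref{moll} and \eqref{cv},
\[
\int_0^L\dot w^2\le C|N|+CE+C\int_0^L|a|\,|e-e_\ell|^2(\theta)\,d\tau\le C(E+\delta^2\ell).
\]
Let $W=\max|w|$. Since $w(0)=0$,
\[
W^2\le2\int_0^L|w\dot w|\le C\ell^{3/2}(E+\delta^2\ell)^{1/2}.
\]
On the other hand, by \eqref{back},
\[
\ell^3\le W^2|N|+C\int_0^L|a|w^2\le CW^2E .
\]
The last two inequalities give $\ell\le C(E+\delta^2\ell)$. If $\delta_*$ is small, we conclude that
\begin{equation}\label{lE}
0<\ell\le CE .
\end{equation}

\emph{Step 4: comparison of the lengths.} From $\omega=a\,(1,\bu(\theta))+(0,\dot w)$ we get the identity
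\[
L=E+\int_{t_1}^{\theta(L)}e_\ell\cdot(1,\bu)\,dt+\int_0^L\sigma_\ell(\theta)\,\dot w\,d\tau .
\]
Now $e_\ell\cdot(1,\bu)=\sqrt{1+\bu^2}\,\big(1-\frac12|e-e_\ell|^2\big)$. By \eqref{end} and \eqref{moll}, the first integral is at least $\bar L-C\delta^2\ell-Cm$. We integrate the second one by parts, and use \eqref{end}, \eqref{moll} and \eqref{cv}:
\[
\Big|\int_0^L\sigma_\ell(\theta)\dot w\Big|\le|w(L)|+\ell^{3/2}\Big(\int_0^L|a|\,\sigma_\ell'(\theta)^2\Big)^{1/2}\le Cm+C\delta\,(\ell^2+E\ell)^{1/2}.
\]
By \eqref{m} and \eqref{lE},
\[
L-\bar L\ge(1-C\delta-C\eps)\,E .
\]
This is positive if $\delta_*=\delta_*(n,K)$ and $\eps$ are small, which contradicts $L\le\bar L$.
\end{proof}

\subsection{Horizontal curves: necessity}

\begin{proof}[Proof of Theorem~\ref{len}\,{\bf ii)}]
Let $\bx$ minimize on the closure of $I=(t_1,t_2)\ni t_0$. We may assume that $|I|\le\eps$, with $\eps$ small. We write $\|\cdot\|$ for the norm of $L^2(I)$.

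Given $\xi\in H_0^1(I)$ with $\|\xi\|_\infty\le\eps$, use the controls $a=1$ and $b=\bu+\dot\xi$, so that $w=\xi$. Lemma~\ref{goh} applies. Let $\Phi$ be the transition matrix of $A$. By \eqref{Rest} and \eqref{eta},
\[
x(t_2)-\bx(t_2)=\eta(t_2)=\Lambda\xi+O(\|\xi\|^2),\qquad \Lambda\xi:=-\int_I\Phi(t_2,t)[f,g](\bx(t))\,\xi(t)\,dt .
\]
If $\Lambda\xi=0$, then by \eqref{hol} the endpoint can be repaired at a cost $C\|\xi\|^{2/3}$. The second derivative of $\sqrt{1+u^2}$ is at most $1$, so minimality gives
\begin{equation}\label{var}
0\le\int_I\sigma\dot\xi+\tfrac12\|\dot\xi\|^2+C\|\xi\|^{2/3}.
\end{equation}
Now let $\xi\neq0$ be any element of $\ker\Lambda\subset H_0^1(I)$, and set $\mu=\|\xi\|^{1/2}\|\dot\xi\|^{-3/2}$. Since $\|\xi\|_\infty^2\le\|\xi\|\|\dot\xi\|$, we have $\|\mu\xi\|_\infty\le\|\xi\|/\|\dot\xi\|\le\eps$. Applying \eqref{var} to $\pm\mu\xi$ we find
\begin{equation}\label{int}
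\Big|\int_I\sigma\dot\xi\Big|\le C\,\|\xi\|^{1/2}\|\dot\xi\|^{1/2}.
\end{equation}

Next we remove the constraint $\Lambda\xi=0$. Fix a linear right inverse $P$ of $\Lambda$ on its finite-dimensional range. Since $|\Lambda\xi|\le C\|\xi\|_{L^1}$, there is an open interval $J\subset I$, containing $t_0$, so short that for all $\xi\in H_0^1(J)$ the function $\xi_1=P\Lambda\xi$ satisfies
\[
\|\xi_1\|+\|\dot\xi_1\|\le\|\xi\|\le\|\dot\xi\| .
\]
We apply \eqref{int} to $\xi-\xi_1$ and note that $|\int\sigma\dot\xi_1|\le\|\xi\|$. This shows that \eqref{int} holds for every $\xi\in H_0^1(J)$, with $2C+1$ in place of $C$.

Finally, given $\ell>0$, let $\psi=\sigma(\cdot+\ell)-\sigma$ on $J\cap(J-\ell)$ and $\psi=0$ elsewhere. The function $\xi(t)=\int_{t-\ell}^t\psi$ belongs to $H_0^1(J)$, and
\[
\int\sigma\dot\xi=-\|\psi\|^2,\qquad\|\xi\|\le\ell\|\psi\|,\qquad\|\dot\xi\|\le2\|\psi\| .
\]
So \eqref{int} gives $\|\psi\|\le C\ell^{1/2}$. Hence $[\bu]_{t_0}\le C[\sigma]_J\le\delta^*$, with $\delta^*$ depending only on $n$ and $K$.
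\end{proof}

\section{Some possible generalizations}\label{s5}
All the statements are local, so they can be applied on a manifold by working in a chart. Three other extensions are not settled here.

First, we have considered short arcs only. A theory of conjugate points would have to deal with the term of order $|w||\eta|$ in \eqref{R}, which for $C^{1,1}$ data need not be asymptotically bilinear.

Second, Example~\ref{ex2} shows that $[\bu]_{t_0}=0$ is not necessary for length minimality, and that $[\bu]_{t_0}<\infty$ is not sufficient. We have not computed the critical angle at which the corner in that example ceases to minimize.

Third, with several inputs (SLC) becomes a matrix inequality, and the flows of the controlled fields do not commute. Lemma~\ref{goh} then does not apply as it stands. We do not know whether $C^{2,1/2}$ is still the threshold for length minimality in that case.

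\end{document}
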